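# How Many Microrobots Can a Global Field Steer at Once? Sharp Execution Times for Group-Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group-control steers $n$ identical microrobots with one broadcast signal, activating one of $m$ overlapping groups at a time. We ask how much faster this can be than driving the robots one after another. We work in the noise-free model with bounded speed, instantaneous switching and an extra command that rotates all robots. For $\log_2(n+2)\le m\le n^{o(1)}$, the speed-up on worst-case tasks under the best group allocation is $S^{1+o(1)}$, where

$$S=\exp\sqrt{\ln n\cdot\ln\big(m/\sqrt{\ln n}\big)}.$$

Moving every robot exactly to its own goal within unit distance takes time $n/S^{1+o(1)}$. Following long prescribed paths within a fixed small tolerance takes the same time per unit length. The speed-up thus exceeds every power of the number of groups and is smaller than every power of the number of robots. The lower bounds hold for all allocations, even if the robots can reverse.

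## 1 Introduction

A robot a tenth of a millimeter long has little room for a controller, so large populations of such robots are driven by a signal that they all share. The first problem is to make the robots respond differently enough to reach separate goals. The second is to get them there in reasonable time.

Several solutions to the first problem exploit physical differences between robots. These may be designed voltage thresholds [1] or variations in turning rate [2]. Becker [3] gives $O(n^2)$-time steering procedures for two models with a shared input, and Bretl [4] studies minimum-time control of robots that move in a common direction at different speeds. Li, Žefran and Paprotny [5] instead distinguish identical robots by the groups to which they belong.

Li, Mehri Shervedani, Žefran and Paprotny [6] show that logarithmically many groups suffice to control all positions locally. Their explicit single-robot primitive doubles in length for every two robots it removes from a group, so it has $2^{\Omega(n)}$ steps. They also observe in six-robot simulations that moving robots together gives more efficient motion than moving them separately. How large that gain can be is the subject of this paper.

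The classical complexity theory of nonholonomic motion planning does not settle the question. It fixes the system and lets the tolerance tend to zero; see Jean and Prandi [7]. Here the tolerance is fixed and the dimension grows. Reachable sets have also been studied through metric entropy [8] and Kolmogorov widths [9], for infinite-dimensional systems. Our lower bound belongs to that tradition. Our upper bound follows the ensemble-control idea of synthesizing a function of the parameter that distinguishes the systems [10]. We know of no earlier matching bounds on execution time for group-control.

We determine the worst-case execution time, including the leading constant in the logarithm of the speed-up, for $\log_2(n+2)\le m\le n^{o(1)}$. With the number of groups used in [6], the time to move all robots by at most one turning radius is

$$n\,\exp\Big(-(1+o(1))\sqrt{\tfrac12\ln n\,\ln\ln n}\Big).$$

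The threshold is abrupt on this scale. Above it, every task can be completed exactly. Below it, for typical goals, no plan reduces the root-mean-square distance to the goals by even one percent. We extend this to displacements up to $n^\beta$ for fixed $\beta<1/2$, and we give matching bounds for motion through corridors.

## 2 Background

### 2.1 Group-Control

A MicroStressBot either moves forward or turns counterclockwise about its pivot. Under group-control, the members of the active group move forward and all other robots turn.

We write $G_1,\dots,G_m$ for the groups and $G_0$ for the additional empty group, which turns every robot. The count in [6] includes the empty group and is therefore $m+1$. The *code* $x\in\{0,1\}^m$ of a robot lists its memberships. We set $x_0=0$ and $|x|=\sum_gx_g$. An *allocation* assigns a code to each robot.

### 2.2 Standard Estimates

Let $X_l$ be independent, centered, real random variables, and let $t>0$. We use the following inequalities [11].

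- **Hoeffding.** If $|X_l|\le a_l$, then $\Pr(\sum X_l\ge t)\le\exp(-t^2/(2\sum a_l^2))$.
- **Bernstein.** If $|X_l|\le a$ and $\sum\mathbb EX_l^2\le v$, then $\Pr(\sum X_l\ge t)\le\exp(-t^2/(2v+2at/3))$.

We also use the volume bound: a ball of radius $r$ in a real normed space of dimension $p$ has a $\delta$-net of size at most $(1+2r/\delta)^p$.

## 3 Modeling

### 3.1 Dynamics

We use the model of [6] with a speed limit, and choose units in which the speed and the common turning radius are $1$. A robot has position $p\in\mathbb C$ and heading $e^{\mathrm i\theta}$. While $G_g$ is active,

$$\dot p=x_ge^{\mathrm i\theta},\qquad \dot\theta=1-x_g. \tag{1}$$

A *pulse* $(g,s)$ activates $G_g$ for time $s\ge0$. A *plan* is a finite sequence of pulses, and its *duration* is the sum of their lengths. A plan can be lengthened without changing the final positions by appending a pulse of $G_0$.

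Let $u(t)\in\mathbb R^m$ list the times for which $G_1,\dots,G_m$ have been active up to time $t$. For $v\in\mathbb R^m$, put

$$e_v(x)=\exp(-\mathrm i\langle x,v\rangle).$$

By (1), at time $t$ the heading of a robot with code $x$ has been multiplied by

$$e^{\mathrm it}e_{u(t)}(x). \tag{2}$$

We measure each robot's displacement in its own initial frame. The displacement is then a function of the code alone, and the initial state plays no further role. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_g$ for the $g$th unit vector, with $\mathbf 1_0=0$.

### 3.2 Execution Time

Throughout, $n\to\infty$, and $m=m(n)$ and $D=D(n)$ satisfy

$$d:=\lceil\log_2(n+2)\rceil\le m\le n^{o(1)},\qquad 1\le D\le n^\beta, \tag{3}$$

where $\beta<1/2$ is fixed. Define

$$S_D=\exp\sqrt{\ln(n/D^2)\cdot\ln\big(m/\sqrt{\ln n}\big)},\qquad S=S_1.$$

**Theorem 1 (Point-to-point motion).** *Assume (3) and fix $\varepsilon\in(0,1)$. For all large $n$:*

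*(a) There is an allocation under which any displacements of length at most $D$, one for each robot, are realized exactly by a plan with duration at most $n/S_D^{1-\varepsilon}$ and $O(m^5n)$ pulses. If $m=d$, every allocation with distinct nonzero codes has this property.*

*(b) Fix any allocation, and place the goals at distance $D$ from the robots in independent uniform directions. With probability $1-e^{-\Omega(n)}$, every plan of duration at most $n/S_D^{1+\varepsilon}$ ends at root-mean-square distance at least $(1-\varepsilon)D$ from the goals.*

**Theorem 2 (Motion through corridors).** *Let $m$ satisfy (3), and fix $\varepsilon\in(0,1)$ and $\rho\in(0,1]$. For all large $n$:*

*(a) There is an allocation with the following property. Let $L\ge1$, and let $\gamma_1,\dots,\gamma_n:[0,L]\to\mathbb C$ be $1$-Lipschitz paths starting at the robots' positions. Some plan of duration at most $Ln/S^{1-\varepsilon}$ brings each robot $j$ exactly to $\gamma_j(L)$, and at every instant there is a common $s$ with $|p_j-\gamma_j(s)|\le\rho$ for all $j$. If $m=d$, every allocation with distinct nonzero codes has this property.*

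*(b) For every allocation and every integer $L\ge1$, there are $n$ paths of length at most $15L$, at mutual distance at least $10$, with the following property. Any plan that takes each robot from the start to the end of its path, keeping it within distance $1$ of that path, has duration at least $Ln/S^{1+\varepsilon}$.*

Part (a) turns any coordinated motion with clearance into a collision-free group-control plan. It suffices that the motion stay collision-free when each robot is replaced by a disc about its pivot, enlarged by $\rho$. Part (b) does not require the robots to advance in step.

For the proofs, set

$$\Lambda=\ln(\sqrt n/D),\quad B=\ln\big(m/\sqrt{\ln n}\big),\quad E=\ln S_D=\sqrt{2\Lambda B},\quad k_*=E/B.$$

By (3), $\Lambda=\Theta(\ln n)$, $\frac12\ln m\le B\le\ln m$, and $B=o(\Lambda)$. Hence $B\to\infty$, $k_*\to\infty$, and

$$k_*B=E,\qquad k_*E=2\Lambda,\qquad \ln m=o(E),\qquad E=o(\Lambda). \tag{4}$$

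If $k=\Theta(k_*)$, then also

$$\ln(m/k)=B+\tfrac12\ln B+O(1),\qquad k\ln m=o(\Lambda),\qquad k^2=o(\Lambda). \tag{5}$$

## 4 Motion Primitives

The *excursion* of a plan is the largest distance of any robot from its starting position. A plan is *closed* if it restores every heading. The displacements of successive closed plans add.

### 4.1 Turning in Place

The first maneuver is taken from [6]. We record its cost.

**Lemma 1.** *Let $\alpha\in\mathbb R$, $v\in\mathbb R^m$ and $0<\kappa\le1$. The headings can be multiplied by $e^{\mathrm i\alpha}e_v$ with zero displacement and excursion at most $\kappa$. The duration and the number of pulses are $O(m/\kappa)$.*

*Proof.* The plan $(g,s)(0,\pi)(g,s)(0,\pi)$ has zero displacement and excursion at most $s$. It multiplies the headings by $e^{2\mathrm is}e^{-2\mathrm isx_g}$. Reduce each $v_g$ to $[0,2\pi)$, and run this plan $q=\lceil\pi/\kappa\rceil$ times with $s=v_g/(2q)$. One pulse of $G_0$ then corrects the common phase. ∎

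### 4.2 Linear Control from Unilateral Pulses

Lemma 1 is too slow to apply separately for each coefficient that we want to control. The next lemma controls arbitrarily many small coefficients in a time independent of their number.

**Lemma 2.** *Let $0<\rho\le1$, $\kappa=\rho/(30m)$ and $\eta=\kappa/(m^2N)$. Suppose that $v_1,\dots,v_N\in\mathbb R^m$ and $c_1,\dots,c_N\in\mathbb C$ satisfy*

$$\sum_{l<N}\|v_{l+1}-v_l\|_\infty\le\kappa/m,\qquad |c_l|\le\eta^2/2.$$

*Then a closed plan realizes the displacement $\sum_lc_le_{v_l}(x)$ at every nonzero code $x$. It has excursion at most $\rho$, duration $O(m^3/\rho)$, and $O(m^3N/\rho)$ pulses.*

*Proof.* For $|s|\le\eta$, define the *kick*

$$K_g(s)=(g,\eta+s)(0,\eta)(g,\eta-s).$$

Its duration $3\eta$ and its activation vector $2\eta\mathbf 1_g$ do not depend on $s$. Its displacement exceeds that of $K_g(0)$ by exactly $s(1-e^{\mathrm i\eta})x_g$.

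For an array $s\in[-\eta,\eta]^{N\times m}$, let $A(s)$ execute the kicks $K_g(s_{lg})$ in lexicographic order of $(l,g)$. Between the kick $(l,g)$ and its successor $(l',g')$, insert at most $m$ pulses with activation vector

$$v_{l'}-v_l+\big(\|v_{l'}-v_l\|_\infty+2\eta\big)\mathbf 1-2\eta\mathbf 1_g.$$

This vector is nonnegative, so the pulses are admissible. The duration of $A(s)$ is at most $3\eta mN+2\kappa+2\eta m^2N\le7\kappa$.

Kick $(l,g)$ starts at a time $t_{lg}$, with accumulated activation $v_l-v_1+\lambda_{lg}\mathbf 1$ for some real $\lambda_{lg}$. Neither $t_{lg}$ nor $\lambda_{lg}$ depends on $s$. By (2), the displacements of $A(s)$ and $A(0)$ differ by

$$(1-e^{\mathrm i\eta})\sum_{l,g}s_{lg}\,x_g\,e^{\mathrm it_{lg}-\mathrm i\lambda_{lg}|x|}\,e_{v_l-v_1}(x). \tag{6}$$

The unwanted factors involving $\lambda_{lg}$ depend on $x$ only through $|x|$, so a Fourier transform of length $m$ can remove them.

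Take complex arrays $s^1,\dots,s^m$ with entries of modulus at most $\eta$, and put $h_q=e_{v_1+2\pi q\mathbf 1/m}$. For each $q=1,\dots,m$, run

$$A(\operatorname{Re}s^q),\quad A(0),\quad A(\operatorname{Im}s^q),\quad A(0)$$

from the headings $h_q$, $-h_q$, $\mathrm ih_q$, $-\mathrm ih_q$, respectively, relative to the initial ones. Use Lemma 1 to set these headings, and to restore the initial headings at the end. By (6), the total displacement is

$$(1-e^{\mathrm i\eta})\sum_{l,g}x_g\,e_{v_l}(x)\,e^{\mathrm it_{lg}-\mathrm i\lambda_{lg}|x|}\sum_{q=1}^ms^q_{lg}\,e^{-2\pi\mathrm iq|x|/m}. \tag{7}$$

Choose the arrays so that

$$\sum_{q=1}^ms^q_{lg}\,e^{-2\pi\mathrm iqw/m}=\frac{c_l\,e^{\mathrm i\lambda_{lg}w-\mathrm it_{lg}}}{w\,(1-e^{\mathrm i\eta})}\qquad(w=1,\dots,m).$$

Since $|1-e^{\mathrm i\eta}|\ge\eta/2$, the right side has modulus at most $\eta$. Fourier inversion gives $|s^q_{lg}|\le\eta$, as required. Now (7) equals $\sum_lc_le_{v_l}(x)$, because $\sum_gx_g/|x|=1$.

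The plan consists of $4m$ runs of $A$ and $4m+1$ turns in place. Its excursion is at most $28m\kappa+\kappa\le\rho$. Each run has $O(m^2N)$ pulses, so the remaining bounds follow from Lemma 1. ∎

### 4.3 Primitives of Degree $k$

Let $I_1,\dots,I_k\subset\{1,\dots,m\}$ be disjoint *blocks*, each of size $b-1\ge1$. Put $N=b^k$ and $\mathcal I=\prod_l(I_l\cup\{0\})$.

**Lemma 3.** *There is an absolute constant $C$ with the following property. Let $m\ge2$, $0<\rho\le1$, and*

$$\sigma=b^{-k^2/2}(\rho/m)^{Ck}.$$

*If $w\in\{0,1\}^m$ and $\sum_{a\in\mathcal I}|c_a|\le\sigma$, then the displacement*

$$(-1)^{\langle x,w\rangle}\sum_{a\in\mathcal I}c_a\,(-1)^{x_{a_1}+\dots+x_{a_k}}$$

*is realized at every nonzero code by a closed plan satisfying the bounds of Lemma 2.*

*Proof.* Let $\delta_l=\kappa b^{-l}/(km)$, and for $a\in\mathcal I$ put

$$v_a=\pi w+\sum_l\delta_l\mathbf 1_{a_l}.$$

List these points in lexicographic order of $a$. The entry $a_l$ changes fewer than $b^l$ times, and each change contributes at most $\delta_l$ to the $\ell_\infty$-length of the list. That length is therefore at most $\sum_lb^l\delta_l=\kappa/m$.

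For a bit $\xi$ and $0<\delta\le1$,

$$(-1)^\xi=1-\frac{2}{1-e^{-\mathrm i\delta}}+\frac{2}{1-e^{-\mathrm i\delta}}\,e^{-\mathrm i\delta\xi}.$$

The coefficients of $1$ and $e^{-\mathrm i\delta\xi}$ have total modulus at most $9/\delta$. Apply this identity with $\delta=\delta_l$ in block $l$, and multiply out. The desired displacement becomes a combination of the functions $e_{v_a}$, with coefficients of modulus at most

$$\sigma\prod_l\frac9{\delta_l}=\sigma\Big(\frac{9km}{\kappa}\Big)^kb^{k(k+1)/2}.$$

Since $k\le m$ and $b\le2m$, this is at most $\eta^2/2=\kappa^2/(2m^4b^{2k})$ when $C$ is large. Lemma 2 applies. ∎

We call such a plan a *primitive*. It plays the role of $b^k$ Lie bracket motions performed during one maneuver. The factor $\frac12$ in the exponent of $\sigma$ comes from giving each block its own amplitude $\delta_l$.

## 5 Motion Planning

### 5.1 Group Allocation

Let $Q=2^d$, so that $n<Q\le4n$. Fix $k\ge1$ and $b=2^h\ge2$ with

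$$kb\le m/2,\qquad N=b^k\le\sqrt Q. \tag{8}$$

Give the robots distinct nonzero labels $\xi\in\mathbb F_2^d$. Give the groups labels $\zeta_g\in\mathbb F_2^d$, where $\zeta_0=0$ and $\zeta_1,\dots,\zeta_d$ is the standard basis. Robot $\xi$ belongs to $G_g$ when $\xi\cdot\zeta_g=1$. For $m=d$, this describes an arbitrary allocation with distinct nonzero codes.

Choose the blocks as follows.

- If $m\le2d$, take any disjoint blocks in $\{1,\dots,d\}$.
- If $m>2d$, take disjoint blocks in $\{d+1,\dots,m\}$. Choose $k$ disjoint sets of $h$ coordinates of $\mathbb F_2^d$. Label the groups in $I_l$ by the nonzero vectors supported on the $l$th set.

Both choices are possible by (8). Any remaining group labels are arbitrary. In either case,

$$\mathcal B=\{\zeta_{a_1}+\dots+\zeta_{a_k}:a\in\mathcal I\}$$

has exactly $N$ elements.

Write $\chi_\omega(\xi)=(-1)^{\xi\cdot\omega}$. Every $f:\mathbb F_2^d\to\mathbb C$ has a Walsh expansion $f=\sum_\omega\hat f(\omega)\chi_\omega$. Lemma 3, with $w=(c,0,\dots,0)$, gives the following fact.

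> **(P)** If $\hat f$ is supported in a translate $c+\mathcal B$ and $\|\hat f\|_1\le\sigma$, then one primitive realizes the displacement $f$.

### 5.2 Scheduling the Primitives

We split the desired displacement into primitives. We must also keep the partial sums small, so that the robots do not wander.

**Proposition 1.** *Assume (8), and let $0<H\le\sigma\sqrt Q/N$. Under the allocation above, any displacements of length at most $H$ are realized exactly in time $O(m^5n/(\rho N))$, using $O(m^5n/\rho)$ pulses. Every robot stays within $2H+\rho$ of its goal throughout.*

*Proof.* Extend the displacements by zero to a function $y$ on $\mathbb F_2^d$. We may assume $y\ne0$. By Parseval's identity and Cauchy–Schwarz, $\|\hat y\|_1\le\sqrt Q\,H$. For $c\in\mathbb F_2^d$, put

$$y_c=\sum_{\omega\in c+\mathcal B}\hat y(\omega)\chi_\omega.$$

Then $\sum_cy_c=Ny$ and $\sum_c\|\hat y_c\|_1=N\|\hat y\|_1$.

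We use the classical square-function argument for translates of one frequency set (cf. [12]). With $F=\sum_{\omega\in\mathcal B}\chi_\omega$, the number $y_c(\xi)$ is the Walsh coefficient at $c$ of the function $\xi'\mapsto y(\xi+\xi')F(\xi')$. Since $|F|^2$ has mean $N$, Parseval's identity gives

$$\sum_c|y_c(\xi)|^2\le NH^2. \tag{9}$$

Draw $c$ with probability

$$\nu_c=\frac1{2Q}+\frac{\|\hat y_c\|_1}{2N\|\hat y\|_1},$$

and let $Y=y_c/(N\nu_c)$. Then

$$\mathbb EY=y,\qquad\|\hat Y\|_1\le2\sqrt Q\,H,\qquad\mathbb E|Y(\xi)|^2\le2QH^2/N,$$

where the last bound uses (9).

Take $M=\lceil C_1dQ/N\rceil$ independent copies $Y_1,\dots,Y_M$, where $C_1$ is a large absolute constant. The hypothesis on $H$ gives $\|\hat Y_l\|_1/M\le\sigma$. By (P), each $Y_l/M$ is realized by one primitive.

By (8), $M\ge C_1d\sqrt Q$. The centered variables $(Y_l(\xi)-y(\xi))/M$ are therefore bounded by $3H/(C_1d)$, and their total variance is at most $2H^2/(C_1d)$. Apply Bernstein's inequality with $t=H/4$ to the real and imaginary parts of every partial sum. With probability at least $1-4QM\exp(-C_1d/72)>0$,

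$$\Big\|\frac1M\sum_{l\le l'}Y_l-\frac{l'}M\,y\Big\|_\infty\le\frac H2\qquad\text{for all }l'\le M.$$

Fix such an outcome and execute its $M$ primitives. Between primitives, each robot is within $3H/2$ of its goal. At the end, the residual has supremum norm at most $H/2$ on all of $\mathbb F_2^d$.

Repeat with the residual and with $H/2$ in place of $H$, and so on. After $d$ rounds, the residual $y'$ satisfies $\|y'\|_\infty\le H/Q$. Hence

$$\|\hat y'\|_1\le H/\sqrt Q\le\min(\sigma,H).$$

A given point is missed by $\lceil dQ/N\rceil$ independent uniform translates of $\mathcal B$ with probability at most $e^{-d}<1/Q$. So some family of that many translates covers $\mathbb F_2^d$. Assign each coefficient of $y'$ to one translate containing it, and apply (P) to each part. This completes the motion exactly, with the robots within $H$ of their goals between these last primitives.

We have used $O(d^2Q/N)$ primitives, each with excursion at most $\rho$. The stated bounds follow from Lemma 2 and $d\le m$. ∎

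### 5.3 Choosing the Degree

*Proof of Theorem 1(a).* Let $k=\lfloor(1-\varepsilon/2)k_*\rfloor$, and let $b$ be the largest power of two not exceeding $m/(2k)$. For any fixed $\rho$, (4) and (5) give

$$\ln N=\big(1-\tfrac\varepsilon2+o(1)\big)E,\qquad \ln\frac1\sigma=\big((1-\tfrac\varepsilon2)^2+o(1)\big)\Lambda.$$

Since $E=o(\Lambda)$ and $\sqrt n=De^\Lambda$, both (8) and $D\le\sigma\sqrt Q/N$ hold for large $n$. Apply Proposition 1 with $H=D$ and $\rho=1$. The duration is $O(m^5n/N)$, which is at most $n/S_D^{1-\varepsilon}$ because $\ln m=o(E)$. ∎

*Proof of Theorem 2(a).* Use the same $k$ and $b$, with $D=1$. Divide $[0,L]$ into $\lceil4L/\rho\rceil$ equal intervals. On each interval, apply Proposition 1 with $H=\rho/4$ and with $\rho/2$ in place of $\rho$. During that step, every robot is within $\rho$ of the point of its path at the end of the interval. The total duration is $O(Lm^5n/(\rho^2N))\le Ln/S^{1-\varepsilon}$. ∎

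## 6 Limits of Parallel Motion

We now fix an arbitrary allocation. Functions of the code are regarded as vectors in $\mathbb C^n$ with the supremum norm. We will show that one unit of time conveys at most $S_D^{1+o(1)}$ bits to the positions, at a resolution of $o(D)$.

### 6.1 One Unit of Time

By (1), $\dot p=(1-\dot\theta)e^{\mathrm i\theta}$. The displacement over a unit interval $J$ is therefore $\int_Je^{\mathrm i\theta}dt+\mathrm i\,[e^{\mathrm i\theta}]_J$, where the bracket denotes the increment over $J$. By (2), the displacement vector of the swarm has the form

$$z=\int_Je_{u(t)}\,d\mu(t),\qquad\|\mu\|\le3. \tag{10}$$

Here $\mu$ is a complex measure common to all robots, $\|\mu\|$ is its total variation, and $u$ is $1$-Lipschitz for the $\ell_1$-norm.

**Remark 1.** Suppose that groups may be mixed and run backward, with signed activation times satisfying $\sum_{g=0}^m|\dot u_g|\le1$. Put $\tau=\sum_{g=0}^mu_g$. Then $\dot p=(\dot\tau-\dot\theta)e^{\mathrm i\theta}$, and (2) holds with $e^{\mathrm i\tau}$ in place of $e^{\mathrm it}$. So (10) still holds. The lower bounds below thus also apply to the embedded system of [6] and to robots that can reverse.

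The next lemma is a form of Abel–Goncharov interpolation [13], in which derivatives of different orders are taken at different points.

**Lemma 4.** *Let $\delta_0\le\dots\le\delta_{k-1}$, and suppose that $\|u-a_l\|_1\le\delta_l$ for each $l<k$. There are polynomials $P_l$ of degree at most $l$ such that*

$$\Big|e_u(x)-\sum_{l<k}P_l(x)e_{a_l}(x)\Big|\le\prod_{l<k}2\delta_l\qquad(x\in\{0,1\}^m).$$

*Proof.* Let $s_0,\dots,s_{k-1}$ be independent and uniform on $[0,1]$. Define

$$v_0=u,\qquad v_{l+1}=a_l+s_l(v_l-a_l),\qquad \Pi_l(x)=\prod_{r<l}\big(-\mathrm i\langle x,v_r-a_r\rangle\big).$$

We have

$$e_v(x)=e_a(x)-\mathrm i\langle x,v-a\rangle\int_0^1e_{a+s(v-a)}(x)\,ds.$$

Since $s_l$ is independent of $v_0,\dots,v_l$, it follows that

$$\mathbb E[\Pi_le_{v_l}]=\mathbb E[\Pi_l]\,e_{a_l}+\mathbb E[\Pi_{l+1}e_{v_{l+1}}].$$

Take $P_l=\mathbb E\Pi_l$. The remainder is then $\mathbb E[\Pi_ke_{v_k}]$. The point $v_l$ lies in the convex hull of $u,a_0,\dots,a_{l-1}$, so $\|v_l-a_l\|_1\le2\delta_l$. Hence $|\Pi_k|\le\prod_l2\delta_l$. ∎

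Let $N_l=\binom{m+l}{l}$, the dimension of the space $\mathcal P_l$ of polynomials of degree at most $l$ in $m$ variables. We use many expansion points for low degrees and few for high degrees. We then sample the remainder, as in Maurey's empirical method [14], so that the errors made in different time intervals cancel.

**Lemma 5.** *Suppose that $m\le n$, that $N_{k-1}\le R\le n$, and that $\Delta:=\prod_{l<k}(2N_l/R)\le1$. There is a set $\mathcal A\subset\mathbb C^n$, independent of the plan, with*

$$\ln|\mathcal A|=O(kmR\ln n),$$

*such that every $z$ of the form (10) admits a random vector $Z$ satisfying*

$$\mathbb EZ=z,\qquad\|Z-z\|_\infty\le6\Delta,\qquad\operatorname{dist}(Z,\mathcal A)\le n^{-2}.$$

*The two inequalities hold for every outcome.*

*Proof.* Let $q=30n^3$ and $\Gamma=(2\pi/q)\mathbb Z^m$. Rounding to $\Gamma$ moves a point by at most $1/(9n^2)$ in $\ell_1$-norm. By periodicity, there are at most $q^m$ different functions $e_a$ with $a\in\Gamma$.

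For each $l<k$, divide $J$ into $\lceil R/N_l\rceil\le2R/N_l$ equal intervals. Round the values of $u$ at their midpoints to obtain a list $A_l$ of points of $\Gamma$. Every $u(t)$ is within

$$\frac{N_l}{2R}+\frac1{9n^2}\le\frac{N_l}R$$

of the point belonging to its interval. The space

$$V=\sum_{l<k}\sum_{a\in A_l}e_a\mathcal P_l$$

has complex dimension at most $2kR$. Lemma 4 gives $e_{u(t)}=f_t+r_t$, with $f_t\in V$ and $\|r_t\|_\infty\le\Delta$. The construction in that lemma makes both terms piecewise continuous in $t$.

Write $d\mu=\|\mu\|\phi\,d\nu$, where $|\phi|=1$ and $\nu$ is a probability measure. Draw $t'$ from $\nu$ and set

$$Z=\int_Jf_t\,d\mu(t)+\|\mu\|\,\phi(t')\,r_{t'}.$$

Then $\mathbb EZ=z$ and $\|Z-z\|_\infty\le6\Delta$.

Now $r_{t'}=e_{u(t')}-f_{t'}$. Replacing $u(t')$ in this expression by its rounding $a\in\Gamma$ moves $Z$ by at most $1/(3n^2)$. The resulting point lies in $V+\mathbb Ce_a$ and has norm at most $10$.

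At most $q^{m(2kR+1)}$ spaces $V+\mathbb Ce_a$ can arise. In each one, the ball of radius $10$ has a $1/(2n^2)$-net of size at most $(1+40n^2)^{2(2kR+1)}$. Let $\mathcal A$ be the union of these nets. ∎

### 6.2 Counting Trajectories

The *record* of a plan of integer duration $T$ is the list of all robots' displacements from their starting positions at times $1,\dots,T$.

**Proposition 2.** *Assume (3) and fix $\varepsilon>0$. For large $n$, every allocation and every integer $T\ge1$, the records of all plans of duration $T$ are covered by at most $\exp(TS_D^{1+\varepsilon})$ balls of radius $o(D)$ in the supremum norm. The radius is independent of $T$ and of the allocation.*

*Proof.* Take $k=\lceil k_*\rceil$ and $R=S_D^{1+\varepsilon/2}=n^{o(1)}$. For $l\le k\le m$,

$$N_l\le(2m)^l/l!\le(2m/k)^le^k.$$

By (4) and (5), $\ln N_{k-1}\le(1+o(1))E\le\ln R$. Also,

$$\sum_{l<k}\ln(2N_l)\le\tfrac12k^2\ln(2m/k)+k^2+k=(1+o(1))\Lambda,$$

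whereas $k\ln R=(2+\varepsilon+o(1))\Lambda$. Thus $\ln\Delta\le-(1+\varepsilon-o(1))\Lambda$, and Lemma 5 applies. Since $\sqrt n=De^\Lambda$,

$$\Delta\sqrt{n\ln n}=o(D). \tag{11}$$

Fix a plan, and consider a window of at most $n$ consecutive unit intervals, with displacement vectors $z_t$. Choose the vectors $Z_t$ of Lemma 5 independently. Apply Hoeffding's inequality and a union bound over the at most $n^2$ pairs of a robot and a time. For some outcome, every partial sum of the $Z_t-z_t$ has norm $O(\Delta\sqrt{n\ln n})$.

Replacing each $Z_t$ by a nearest member of $\mathcal A$ adds an error of at most $1/n$. By (11), one member of $\mathcal A$ per unit of time determines all displacements from the start of the window, at integer times, to within $o(D)$.

Divide $[0,T]$ into windows of length $n$, followed by at most one shorter window. At the end of each full window, also specify every robot's total displacement, with both coordinates rounded to multiples of $1/n$. Given the previous rounded values, there are $n^{O(1)}$ choices per robot. This prevents errors from accumulating across windows, and costs a total factor of $e^{O(T\ln n)}$.

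The logarithm of the number of descriptions is $O(TkmR\ln n)$. Since $km\ln n\le m^3=S_D^{o(1)}$, this is at most $TS_D^{1+\varepsilon}$. ∎

### 6.3 Hard Goals and Hard Corridors

*Proof of Theorem 1(b).* Lengthen all plans to duration $T=\lceil n/S_D^{1+\varepsilon}\rceil$, and apply Proposition 2 with $\varepsilon/2$. Every final displacement vector is within $o(D)$ of one of $e^{o(n)}$ fixed vectors $w$.

Use the normalized inner product $\langle y,w\rangle=n^{-1}\sum_jy_j\bar w_j$ and its norm $\|\cdot\|_2$. The random goal vector $y$ has $\|y\|_2=D$. For each $w$, Hoeffding's inequality gives

$$\Pr\big(\operatorname{Re}\langle y,w\rangle>\tfrac\varepsilon2D\|w\|_2\big)\le e^{-\varepsilon^2n/8}.$$

With probability $1-e^{-\Omega(n)}$, none of these events occurs. In that case every $w$ satisfies

$$\|y-w\|_2^2\ge D^2-\varepsilon D\|w\|_2+\|w\|_2^2\ge(1-\varepsilon^2/4)D^2\ge(1-\varepsilon/2)^2D^2.$$

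Subtracting the $o(D)$ approximation error from $\|y-w\|_2$ proves the claim. ∎

*Proof of Theorem 2(b).* For an array $w\in\{0,1\}^{n\times L}$, set $w_{j0}=0$ and give robot $j$ the polygonal path with vertices

$$10l+\mathrm i(20j+10w_{jl}),\qquad l=0,\dots,L.$$

These paths have the required lengths and separation. Each is the graph of a $1$-Lipschitz function. So a point at vertical distance $h$ from a path is at distance at least $h/\sqrt2$ from it.

Suppose that two plans of integer duration $T$ solve the tasks for arrays $w\ne w'$, and that their records lie in one ball of radius $1$. Choose $j,l$ with $w_{jl}\ne w'_{jl}$, and let $P$ be the corresponding vertex for $w$.

Under the first plan, robot $j$ meets the vertical line through $P$ within distance $\sqrt2$ of $P$. At the nearest integer time it is within distance $2$ of $P$. Under the second plan it therefore comes within distance $4$ of $P$. But $P$ is at distance at least $10/\sqrt2>7$ from its path for $w'$, a contradiction.

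Apply Proposition 2 with $D=1$ and $\varepsilon/2$. At most $\exp(TS^{1+\varepsilon/2})$ of the $2^{nL}$ tasks can be solved in time $T$. For $T=\lceil Ln/S^{1+\varepsilon}\rceil$, this number is $e^{o(nL)}$. Almost every array therefore gives the required paths. ∎

## 7 Instantiations of the Execution-Time Law

Driving $n$ robots one at a time at unit speed costs time $n$ per unit of path length. The theorems thus say that, on worst-case tasks, one global field does the work of $S^{1+o(1)}$ individual controllers. The table shows what additional groups provide.

| Number of groups $m$ | Logarithm of the speed-up, up to a factor $1+o(1)$ |
|---|---|
| $\lceil\log_2(n+2)\rceil$ | $\sqrt{\frac12\ln n\,\ln\ln n}$ |
| $(\ln n)^c$, fixed $c>1$ | $\sqrt{(c-\frac12)\ln n\,\ln\ln n}$ |
| $\exp((\ln n)^c)$, fixed $0<c<1$ | $(\ln n)^{(1+c)/2}$ |

**Degree of the primitives.** A primitive of degree $k$ sets $b^k$ Walsh coefficients, but only at sizes up to about $b^{-k^2/2}$. A typical task needs coefficients of size $D/\sqrt n$. These two sizes meet at $k\sim k_*$. For $m=d$ and $D=1$, this degree is asymptotic to $\sqrt{2\ln n/\ln\ln n}$.

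**Cost of obstacles.** Fix $0<\beta<1/2$. In open space, all robots can reach goals at distance $n^\beta$ in time $n^{1-o(1)}$. Corridors of that length can require time $n^{1+\beta-o(1)}$.

**Cost of switching.** For a fixed sequence of groups, the displacement vector depends smoothly on the pulse lengths. Plans with fewer than $2n$ pulses therefore reach only a null set in $\mathbb C^n$. For $m=d$, the plans of Theorem 1(a) have $O(n\log^5n)$ pulses, which is optimal up to a polylogarithmic factor. If every pulse carried a fixed time overhead, the worst-case time in Theorem 1 would lie between $\Omega(n)$ and $O(m^5n)$. The speed-up $S$ thus depends on fast switching.

## 8 Conclusion

For $\log_2(n+2)\le m\le n^{o(1)}$, we have determined how much parallel motion group-control allows on worst-case tasks. The same quantity $S$ governs short point-to-point motions and long motions through corridors. It is attained by exact plans that use only forward motion and counterclockwise turns, and allowing the robots to reverse does not improve it.

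The results are asymptotic. The construction loses a factor $O(m^5)$ and needs precisely timed short pulses, so we make no claim of a practical gain at present swarm sizes. We have not treated timing noise or a number of groups polynomial in $n$.
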